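# Mediation in a Reverse War of Attrition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-player reverse war of attrition (RWoA) of Stańczak and Struski (2026), a nonbinding agreement on a common stopping date fails. I ask whether private recommendations can sustain anything besides the mixed Nash equilibrium. I assume that the rival's move multiplies the waiting rent by a constant $R\ge1$, that the discounted late-mover penalty satisfies a regularity and slope condition, and that the horizon is long enough. Every correlated equilibrium other than the Nash equilibrium then gives both players a strictly higher timing payoff. A condition on a single lottery over dates is sufficient for uniqueness in its strict form and necessary in its weak form. For a constant discounted penalty the answer is exact: the correlated equilibrium is unique if and only if $R\le R^*$, where $R^*\approx3.40$ solves an explicit equation. In undiscounted Bertrand pricing with vintage inventory, uniqueness holds when the penalty rises slowly as stock runs down and fails when it rises quickly.

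## 1. Introduction

Can advice change the timing of rivals who cannot keep an agreement? A software vendor may suggest repricing dates to two retailers. A service contractor may suggest shutdown dates to two plants. Each firm hears only its own date and is free to ignore it.

In the RWoA of Stańczak and Struski (2026), waiting earns a rent, the rival's move raises that rent, and the late mover pays a penalty that depends on a depleting buffer. They construct a mixed equilibrium and show that any agreed common date would be undercut. That argument does not cover private recommendations, because a player cannot undercut a date it does not know. The relevant concept is correlated equilibrium (Aumann, 1974).

Two benchmarks suggest different answers. The race to avoid the penalty resembles a two-bidder all-pay auction without a reserve price, where correlation does not change payoffs. The follower's higher rent makes it valuable to move far apart, as in the game of chicken, where correlation helps.

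I study games in which the follower's rent is $R$ times the ordinary rent, under the two assumptions of Section 3. There are two main results. Theorem 1 reduces the uniqueness of correlated equilibrium, up to a borderline case, to a condition on one lottery over dates. Theorem 2 solves this condition, borderline included, when the discounted penalty is constant. Up to $R^*\approx3.40$, a mediator can only reproduce independent Nash play. Above $R^*$, a mediator can raise both timing payoffs. It does so by postponing the earliest date, correlating the recommendations, and sometimes telling one player to wait until the terminal boundary. The formula for the Nash equilibrium shows no change at $R^*$.

The game and its Nash equilibrium are not my contribution. Neither is the general method of restricting correlated equilibria by adding up deviation gains. To my knowledge, the criterion, the mediation scheme, and the threshold are new.

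Section 2 reviews related work. Section 3 sets up the game, and Section 4 derives properties of all correlated equilibria. Section 5 proves the criterion and the threshold. Section 6 gives applications, and Section 7 concludes.

## 2. Related Work

### 2.1 All-Pay Auctions and Spillovers

If an earlier date is read as a higher bid, the game below is strategically an all-pay auction whose prize depends on both bids. Baye, Kovenock, and de Vries (2012) solve for the symmetric equilibria of such contests with affine payoffs. Betto and Thomas (2024) prove uniqueness of Nash equilibrium for a nonlinear class using Volterra equations. Both papers concern independent play.

The closest result is Pavlov (2023). With two completely informed bidders, fixed prizes, and no reserve price, all correlated equilibria are payoff equivalent to the Nash equilibrium. A reserve price or a third bidder can overturn this. His symmetric fixed-prize auction corresponds to $R=1$ with a constant penalty. The present paper determines how far that benchmark extends as $R$ rises, and shows that spillovers alone eventually overturn it.

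### 2.2 Uniqueness of Correlated Equilibrium

Adding up deviation gains is the dual method of Hart and Schmeidler (1989), Nau and McCardle (1990), and Myerson (1997). Jann and Schottmüller (2015) and Feldman, Lucier, and Nisan (2016) show that correlation adds essentially nothing in homogeneous-good Bertrand competition and complete-information first-price auctions.

Rudov, Sandomirskiy, and Yariv (2026) show that a regular Nash equilibrium of a finite game is an extreme correlated equilibrium exactly when at most two players mix. With two players, this does not decide whether other correlated equilibria exist. Viossat (2008) shows that finite games with a unique correlated equilibrium form an open set. By contrast, the uniqueness region in Theorem 2 contains its endpoint $R^*$.

## 3. The Mediated Reverse War of Attrition

### 3.1 Players, Timing, and Payoffs

Two players commit to stopping dates. Each earns the flow $g_0>0$ while both wait, and the remaining player earns $g_1=Rg_0$ after its rival moves, where $R=1+\delta\ge1$. I measure time by cumulative discounted rent $\int_0^te^{-ru}g_0(u)\,du$ and write $\Lambda$ for the discounted late-mover penalty. Dates lie in $(0,T]$. The timing payoff from date $t$ against date $s$ is

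$$
\Pi(t,s)=\begin{cases}t,&t<s,\\ t-\Lambda(t)/2,&t=s,\\ t+\delta(t-s)-\Lambda(s),&t>s.\end{cases}
$$

**Assumption 1 (Regular penalty).** $\Lambda$ is positive and Lipschitz on $[0,T]$, and $N(t)=\Lambda(t)+\delta t$ is strictly increasing.

**Assumption 2 (Long horizon).** $\int_0^Tdt/\Lambda(t)>\phi(\delta)$, where $\phi(\delta)=\log(1+\delta)/\delta$ and $\phi(0)=1$.

Both assumptions are maintained throughout. The second is the mass condition of Stańczak and Struski. Their equilibrium CDF $F$ has support $[t_0,T]$, where $\int_{t_0}^Tdt/\Lambda=\phi(\delta)$, and its density satisfies

$$
\Lambda f=1+\delta F=(1-F)+RF. \tag{1}
$$

Every date in $[t_0,T]$ earns $t_0$ against $F$.

Timing payoffs omit any part of profit that depends only on the rival's date. Such a term does not affect the set of equilibria, but it can affect their ranking. All payoff comparisons below refer to $\Pi$.

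### 3.2 Recommendations and Deviations

A *correlated equilibrium* is a Borel probability $\mu$ on $(0,T]^2$ under which almost every recommendation to each player is a best response to the conditional law of the rival's recommendation. Neither symmetry nor a density is assumed.

A *deviation rule* assigns measurably to each recommendation a measure over alternative dates, with uniformly bounded mass. Its gain is the payoff change integrated against that measure. Its *joint gain* is the sum of the two players' unilateral gains. In a correlated equilibrium, the expected joint gain is nonpositive. If it is zero, almost every alternative date used is a best response.

Define

$$
L_u(s)=[N(s)-\delta u]\,\mathbf 1\{u>s\},\qquad E_u(s)=[N(s)-\delta u]\,\mathbf 1\{u\le s\}.
$$

At dates $t<s$, the leader's and the follower's gains from switching to $u$ are

$$
\begin{aligned}
\Pi(u,s)-\Pi(t,s)&=(u-t)-L_u(s),&&u\ne s,\\
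\Pi(u,t)-\Pi(s,t)&=R(u-s)+E_u(t),&&u\ne t.
\end{aligned}\tag{2}
$$

For a given rule, the *displacement* $d(t)$ is the integral of $u-t$ against the measure assigned to $t$.

**Lemma 1 (Postponement).** *Let $\psi\ge0$ be nonincreasing and right-continuous on $[\tau,T)$. There is a finite measure $\alpha$ on $(\tau,T]$ with $\int L_u(s)\,\alpha(du)=\psi(s)$ on $[\tau,T)$. Its tail $A(s)=\alpha((s,T])$ satisfies $A\ge\psi/\Lambda$ and*

$$
\Lambda\,d\alpha=A\,dN-d\psi\ \text{ on }(\tau,T),\qquad \alpha\{T\}=\psi(T-)/\Lambda(T).
$$

*Proof.* The requirement is the Volterra equation $\Lambda(s)A(s)=\psi(s)+\delta\int_s^TA$. Successive approximation gives a solution with $\psi/\Lambda\le A\le\text{const}\cdot\|\psi\|_\infty$, measurable in any parameter of $\psi$. Differentiating gives $\Lambda\,dA=d\psi-A\,dN\le0$, so $A$ is the tail of a measure. ∎

**Lemma 2 (Indifference identifies the belief).** *If a dense subset of $(t_0,T)$ consists of best responses to a distribution $H$ on $(t_0,T]$, then $H=F$.*

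*Proof.* An atom of $H$ is not a best response, since undercutting it is better. At any other date $u$, the payoff is $u+\delta\int_{t_0}^uH-\int_{(t_0,u]}\Lambda\,dH$. This expression is right-continuous, so it is constant on $[t_0,T)$. Hence $\Lambda\,dH=(1+\delta H)\,du$ with $H(t_0)=0$, which is (1). ∎

## 4. Ties, Support, and Payoffs

**Proposition 1 (No ties and no early dates).** *In a correlated equilibrium, the two dates are almost surely distinct and at least $t_0$.*

*Proof.* The gain from replacing $t$ by $(1-\varepsilon)t$ converges boundedly to $\Lambda(t)/2$ at ties and to zero elsewhere. Ties therefore have probability zero.

Let $\nu$ be the measure of Lemma 1 for $\psi=1$ and $\tau=0$. Deviating from $t$ to the restriction of $\nu$ to $(t,T]$ has displacement $d(t)=\int_t^TA$, which is strictly decreasing. The gain against a rival at $s$ is $Rd(t)$ if $s<t$, is $d(t)-1$ if $t<s<T$, and is $d(t)-\frac12$ if $s=T$. Indifference against $F$ gives $d(t_0)=1$. For $t<t_0$, all three gains are therefore positive. ∎

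Given a correlated equilibrium, let $\lambda$ be the law of the earlier date plus $R$ times the law of the later date. Under $F\otimes F$, it has density $2\Lambda f^2$.

**Lemma 3 (Monotone weighted density).** *The measure $\lambda$ has no atom at $t_0$. On $(t_0,T)$ it has density $\chi\Lambda f^2$, where $\chi$ is nonnegative and nondecreasing.*

*Proof.* Take $0<a<b<T$, neither an atom of $\lambda$, with $\delta(b-a)<\min\Lambda$. Let a player told $t\in(a,b)$ switch to $b$ with weight $E_a(t)$ and to $a$ with weight $L_b(t)$. In (2), the leader's term $-E_a(t)L_b(s)$ cancels the follower's term $L_b(s)E_a(t)$. The displacement is $\Lambda\sigma'+2\delta\sigma$, where $\sigma(t)=[(t-a)(b-t)]^+$. Thus

$$
\int(\Lambda\sigma'+2\delta\sigma)\,d\lambda\le0.
$$

Set $b=a+\varepsilon$ and integrate against $6\varepsilon^{-3}w(a)\,da$, where $0\le w\in C_c^1(0,T)$. The resulting convolution tends to $w$ in $C^1$, so the inequality holds with $w$ in place of $\sigma$.

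Put $x(t)=\exp\int_{t_0}^t\delta/\Lambda$. Then $\Lambda w'+2\delta w=\Lambda x^{-2}(x^2w)'$. The measure $\Lambda x^{-2}\lambda$ therefore has a nonnegative distributional derivative on $(0,T)$, so it has a nondecreasing density $\chi$. Finally, $x=\Lambda f$ on $[t_0,T]$. ∎

**Proposition 2 (Payoff ranking).** *Every correlated equilibrium other than $F\otimes F$ gives each player strictly more than $t_0$.*

*Proof.* Almost surely both dates exceed $t_0$, so the date $t_0$ earns exactly $t_0$. Suppose player 1 earns no more. Then $t_0$ is a best response after almost every recommendation.

By the proof of Proposition 1, the normalized restriction of $\nu$ to $(t_0,T]$ does at least as well as $t_0$. It charges every subinterval because $N$ is strictly increasing. By Lemma 2, player 1's belief is almost surely $F$, so $\mu=\mu_1\otimes F$. Player 2's obedience and Lemma 2 then give $\mu_1=F$. ∎

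## 5. Uniqueness of Correlated Equilibrium

### 5.1 Balanced Profiles

Consider a player who is told to wait until $T$ but instead draws a date from a probability $q$ on $[t_0,T)$. Let $v=\int(T-u)\,q(du)$. Apart from ties, its gain against a rival at $s$ is

$$
h(s)=-Rv+\int E_u(s)\,q(du)=N(s)-\delta T-v-\int L_u(s)\,q(du). \tag{3}
$$

Call this function on $[t_0,T]$ a *profile*. It is nondecreasing, right-continuous, and continuous at $T$, and $\int h\,dF=0$. Call it *balanced* if $h(t_0)+Rh(T)=0$, or equivalently

$$
2v=\Lambda(T)+\Lambda(t_0)\,q\{t_0\}/R. \tag{4}
$$

Define

$$
m(t,s)=\min\{-h(t),Rh(s)\},\qquad
\Phi_h(\tau)=\int_{t_0}^{\tau}\!\int_\tau^Tm(t,s)\,dF(s)\,dF(t).
$$

The function $\Phi_h$ is Lipschitz and vanishes at both ends. Almost everywhere,

$$
\frac{\Phi_h'(\tau)}{f(\tau)}=\int_\tau^Tm(\tau,s)\,dF(s)-\int_{t_0}^\tau m(t,\tau)\,dF(t). \tag{5}
$$

**Lemma 4 (Profile inequality).** *For every correlated equilibrium and every balanced profile, $\int_{(t_0,T)}\Phi_h\,d\chi\le0$.*

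*Proof.* Put $K(t,s)=h(t)+Rh(s)$, with positive and negative parts $K^+$ and $K^-$. Balance gives $K(t_0,\cdot)\le0\le K(\cdot,T)$. I assign two measures to each recommendation $\tau$.

The first is the measure $\alpha_\tau$ of Lemma 1 for $\psi=K(\tau,\cdot)^-$. It has no atom at $T$.

The second is a measure $\gamma_\tau$ on $(t_0,\tau)$ with $\int E_u(t)\,\gamma_\tau(du)=K(t,\tau)^+$ for $t<\tau$. If the right side vanishes identically, take $\gamma_\tau=0$. Otherwise let $a=\inf\{t:K(t,\tau)>0\}$, let $C$ be the CDF of $q$, and set

$$
W(t)=\Bigl[C(a)-\frac{K(a,\tau)}{\Lambda(a)}\Bigr]\exp\Bigl(-\int_a^t\frac{dN}{\Lambda}\Bigr).
$$

We have $0\le K(a,\tau)\le\Lambda(a)q\{a\}$, and $K(a,\tau)=0$ if $a=t_0$. Thus $B=C-W$ is nonnegative and nondecreasing on $[a,\tau)$. Extend $B$ by zero to the left and let $\gamma_\tau=dB$. The function $\int E_u(t)\,\gamma_\tau(du)=\Lambda(t)B(t)+\delta\int_a^tB$ equals $K(a,\tau)$ at $a$. Afterward its differential is $\Lambda\,dC+C\,dN=dh$, as required.

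Use the rule $\alpha_\tau+\gamma_\tau$. Its atoms lie among the interior jumps of $h$, which form a $\lambda$-null set. By (2), the joint gain at $t<s$ is almost surely

$$
d(t)+Rd(s)+K(t,s)=G(t)+RG(s),\qquad G=d+h.
$$

Hence $\int G\,d\lambda\le0$.

Against $F$, the rule gains zero at every $\tau$. By (1) and (2), this says

$$
\Lambda(\tau)f(\tau)d(\tau)=\int_\tau^TK(\tau,s)^-\,dF(s)-\int_{t_0}^\tau K(t,\tau)^+\,dF(t).
$$

Add $\Lambda fh=(1-F)h+RFh$ and use $h(t)+K(t,s)^-=-m(t,s)$ and $Rh(s)-K(t,s)^+=m(t,s)$. This shows that $-\Lambda fG$ is the right side of (5). In particular $G(T)=0$, since $m(t,T)=-h(t)$. Therefore

$$
0\ge\int G\,d\lambda=-\int_{t_0}^T\Phi_h'\,\chi\,dt=\int_{(t_0,T)}\Phi_h\,d\chi.
$$

The boundary terms vanish because $\chi$ is bounded near $t_0$ and $(T-t)\chi(t)\le\int_t^T\chi\to0$. ∎

**Lemma 5 (Constant weighted density).** *If $\chi$ is constant on $(t_0,T)$, then $\mu=F\otimes F$.*

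*Proof.* Choose $q$ with a positive density and $2v<\Lambda(T)$, and let $h$ be its profile. Assign to $\tau$ the restriction of $q$ to $(t_0,\tau)$, plus the measure of Lemma 1 for $\psi=R[h(T)-h]$. These measures are atomless and together charge every subinterval of $(t_0,T)$. By (2), the joint gain is $G(t)+RG(s)$, where now

$$
G=d+h-\frac{h(t_0)+Rh(T)}{1+R},\qquad G(T)=\frac{\Lambda(T)-2v}{1+R}>0.
$$

The expected joint gain under $F\otimes F$ is zero, so $\int G\Lambda f^2\,dt=0$. Under $\mu$ it is therefore $G(T)\lambda\{T\}\ge0$, and so it must be zero. Almost every recommendation thus has a dense set of best responses. By Lemma 2, both players' beliefs are almost surely $F$. ∎

### 5.2 A Mediation Scheme

For $a\in[t_0,T)$, the marginal payoff at $u\ge a$ against the measure $g\,dF$ on $[a,T]$ is

$$
M_ag(u)=R\int_a^ug\,dF+\int_u^Tg\,dF-\Lambda(u)f(u)g(u).
$$

By (1), $M_a1=-RF(a)$, and $d(M_ag)=-\Lambda f\,dg$ for monotone $g$.

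Let $\mathcal P$ be the cone of continuous, symmetric, nonnegative functions on $[t_0,T]^2$ that are nondecreasing in each argument. For $\pi\in\mathcal P$, set

$$
n_a^\pi(t)=-M_a[\pi(t,\cdot)](t),\qquad
w_a^\pi(u)=\frac1{T-u}\int_u^TM_an_a^\pi(y)\,dy,
$$

extending $w_a^\pi$ continuously to $T$. I omit the subscript when $a=t_0$.

**Lemma 6 (Construction).** *If $w^{\pi_1}>0$ on $[t_0,T]$ for some $\pi_1\in\mathcal P$, there is a symmetric correlated equilibrium other than $F\otimes F$.*

*Proof.* Scale $\pi_1$ so that $|n^{\pi_1}|\le\frac12$. Let $\pi=1+\varepsilon\pi_1$ and choose $a$ with $F(a)=\varepsilon$. Since $|M_ag-Mg|\le R\varepsilon\|g\|_\infty$, uniformly on $[a,T]$ we have

$$
n_a^\pi=\varepsilon(R+n^{\pi_1})+O(\varepsilon^2),\qquad w_a^\pi=\varepsilon w^{\pi_1}+O(\varepsilon^2).
$$

Both are positive for small $\varepsilon$. Place the measure $\pi(t,s)\,dF(t)\,dF(s)$ on $[a,T)^2$. Place $n_a^\pi(t)\,dF(t)$ on each of the edges $\{(t,T)\}$ and $\{(T,t)\}$, for $a\le t<T$. Normalize the total mass to one.

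A player told $t<T$ has marginal payoff proportional to $n_a^\pi(t)+M_a[\pi(t,\cdot)](u)$ on $[a,T)$. This is nonincreasing in $u$ and zero at $u=t$. Dates before $a$ are worse than $a$, and $T$ is worse than dates just before it. So $t$ is optimal.

A player told $T$ loses an amount proportional to $(T-u)w_a^\pi(u)$ by switching to $u\in[a,T)$, and loses more before $a$ than at $a$. So $T$ is optimal. ∎

### 5.3 The Criterion

**Theorem 1 (Criterion for uniqueness).** *Under Assumptions 1 and 2:*

*(i) If some balanced profile has $\Phi_h>0$ on $(t_0,T)$, then $F\otimes F$ is the only correlated equilibrium.*

*(ii) If no balanced profile has $\Phi_h\ge0$ on $(t_0,T)$, then some symmetric correlated equilibrium gives both players a timing payoff strictly above $t_0$.*

*Proof.* Part (i) follows from Lemmas 3–5.

For (ii), by Lemma 6 and Proposition 2 it suffices to assume that no $w^\pi$ is strictly positive and to produce a balanced profile with $\Phi_h\ge0$. The convex cone $\{w^\pi:\pi\in\mathcal P\}$ then misses the open cone of positive functions in $C[t_0,T]$. Separation gives a probability $\rho$ with $\int w^\pi d\rho\le0$ for all $\pi\in\mathcal P$.

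By (2), $w^\pi(u)=\int[R-E_u/(T-u)]\,n^\pi dF$ for $u<T$. Also $w^\pi(T)=R\int n^\pi dF-Rn^\pi(T)$. Hence

$$
\int h\,n^\pi\,dF+\theta\,n^\pi(T)\ge0, \tag{6}
$$

where

$$
h(s)=-R+\int_{[t_0,T)}\frac{E_u(s)}{T-u}\,\rho(du),\qquad\theta=R\rho\{T\}.
$$

This $h$ is finite, nondecreasing, and right-continuous on $[t_0,T)$. Since $\int E_u\,dF=R(T-u)$, it is integrable, with $\int h\,dF=-\theta$.

If $Z$ is a nonempty closed symmetric upper set, the functions $(1-j\operatorname{dist}(\cdot,Z))^+$ belong to $\mathcal P$ and decrease to $\mathbf 1_Z$. By dominated convergence, (6) holds for $\pi=\mathbf 1_Z$.

Fix $\tau\in(t_0,T)$. Let $S$ be the closure of the set of points of $[t_0,\tau]\times[\tau,T]$ at which $s=T$ or $h(t)+Rh(s)>0$. Taking the closure adds only a null set, because the set is upper in this rectangle. Let $Z$ be the union of $S$, its mirror image, and $[\tau,T]^2$. Then

$$
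n^\pi(t)=-F\{s:(t,s)\in S\}\quad(t<\tau),\qquad
n^\pi(s)=R\,F\{t<\tau:(t,s)\notin S\}\quad(s>\tau).
$$

In particular $n^\pi(T)=0$, and (6) becomes $\Phi_h(\tau)\ge0$.

Divide by $F(\tau)$ and let $\tau\downarrow t_0$:

$$
0\le\int\min\{-h(t_0),Rh(s)\}\,dF(s)\le R\int h\,dF=-R\theta.
$$

Thus $\theta=0$ and $Rh\le-h(t_0)$. Since $h$ is bounded, $\rho(du)/(T-u)$ is a finite measure, and $h$ is a positive multiple of a profile.

Finally, divide by $1-F(\tau)$ and let $\tau\uparrow T$. This gives $\int\min\{-h,Rh(T)\}\,dF\ge0=-\int h\,dF$, so $-h(t_0)\le Rh(T)$. The profile is therefore balanced. ∎

**Proposition 3 (Conditions on primitives).**

*(i) If $\Lambda\le\Lambda(T)$ and $\Lambda'+\delta\le1$ almost everywhere on $[t_0,T]$, the correlated equilibrium is unique.*

*(ii) If $\Lambda(T)\ge2(T-t_0)$, some symmetric correlated equilibrium strictly raises both timing payoffs.*

*Proof.* (i) Rescale time and payoffs so that $\Lambda(T)=1$. Put $\bar h(s)=N(s)-\delta T-\frac12$. Then

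$$
\tfrac12-(T-s)\le\bar h(s)\le\tfrac12,\qquad \int\bar h\,dF=T-t_0-\tfrac12,
$$

where the equality holds because $T$ earns $t_0$. These relations force $u_0=T-\frac12>t_0$. The point mass at $u_0$ has a balanced profile $h$, equal to $-R/2$ before $u_0$ and to $\bar h\ge0$ from $u_0$ on. For $t_0<\tau\le u_0$, we get $\Phi_h(\tau)=R^2F(\tau)^2/2>0$.

For $u_0<\tau<T$, write $p=F(u_0)$ and $y=1-F(\tau)$. Let $\omega$ be the $F$-average of $\frac12-h$ on $[\tau,T]$. Using $\int h\,dF=0$,

$$
\Phi_h(\tau)=y\,[\,y/2-(Rp+y)\,\omega\,].
$$

On $[u_0,T]$ we have $f\ge1+\delta p$, so $\omega\le y/[2(1+\delta p)]$. Also $Rp+y<1+\delta p$. Hence $\Phi_h(\tau)>0$, and Theorem 1(i) applies.

(ii) Always $v\le T-t_0$, with equality only if $q\{t_0\}=1$. So (4) has no solution, and Theorem 1(ii) applies. ∎

The condition in (ii) says that $\Pi(T,T)\le t_0$. Private advice therefore has value whenever even a binding agreement to stop together at $T$ would have none.

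### 5.4 Constant-Penalty Benchmark

For $0\le z\le3/8$, define

$$
X(z)=\frac1{\sqrt{1-2z}}\Bigl(1-\int_0^z\frac{e^{-y}}{\sqrt{1-2y}}\,dy\Bigr).
$$

This function solves

$$
(1-2z)X'=X-e^{-z},\qquad X(0)=1. \tag{7}
$$

Since $X'(0)=0$ and $(1-2z)X''=3X'+e^{-z}$, it is strictly increasing. Moreover,

$$
X(3/8)=2\Bigl(1-e^{-1/2}\int_{1/2}^1e^{y^2/2}dy\Bigr)=1.183\ldots<1.19.
$$

Let $\zeta$ be the inverse of $X$. For $3.2\le R\le4$, set

$$
\Delta(R)=\log R-\frac{R-1}2-\int_1^{X(3/8)}\Bigl[\frac{R+1}2+\log\frac xR-R\zeta(x)\Bigr]^+dx. \tag{8}
$$

**Theorem 2 (Exact threshold).** *The function $\Delta$ has exactly one zero $R^*$ in $[3.2,4]$. Suppose that $\Lambda$ is a positive constant, that $R>1$, and that Assumption 2 holds. If $R\le R^*$, then $F\otimes F$ is the only correlated equilibrium. If $R>R^*$, some symmetric correlated equilibrium strictly raises both timing payoffs.*

*Proof.* Here $T-t_0=\Lambda\log R/(R-1)$, so Proposition 3 covers $R\le2$ and $R\ge4$. Appendix A proves the following statements.

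(a) If $2<R\le3.2$, some balanced profile has $\Phi_h>0$ on $(t_0,T)$.

(b) If $3.2\le R\le4$ and $\Delta(R)>0$, the same is true.

(c) If $3.2\le R\le4$ and $\Delta(R)<0$, no balanced profile has $\Phi_h\ge0$.

(d) If $3.2\le R\le4$ and $\Delta(R)=0$, then $\chi$ is constant in every correlated equilibrium.

By (a) and (c), $\Delta(3.2)\ge0$. Also $\Delta(4)\le\log4-\frac32<0$. The bracket in (8) has $R$-derivative $\frac12-\frac1R-\zeta\ge-\frac3{16}$. So $\Delta$ is Lipschitz with $\Delta'\le-\frac3{16}+0.19\cdot\frac3{16}<0$ almost everywhere, and its zero is unique. Theorem 1 and Lemma 5 complete the proof. ∎

Numerical evaluation of (8) gives $R^*\approx3.40$. The proof does not use this decimal value.

## 6. Applications

### 6.1 Bertrand Pricing with Vintage Inventory

In the pricing model of Stańczak and Struski, the margins before and after repricing are $m_L>0$ and $m_H\in[0,m_L]$, and $\delta=1-m_H/m_L$. The penalty at inventory level $b$ is $L_0+c\max\{Q-b,0\}$, with $c>0$. Assume no discounting, an initial inventory below $Q$, and the mass condition.

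Each unit sold adds $m_L$ to cumulative rent and $c$ to the penalty. So $\Lambda$ is affine with slope $\kappa=c/m_L$, and $T-t_0=\Lambda(T)(1-e^{-\kappa\phi(\delta)})/\kappa$. Proposition 3 gives two conclusions.

- If $c\le m_H$, the correlated equilibrium is unique.
- If $\kappa\ge2(1-e^{-\kappa\phi(\delta)})$, it is not unique. This holds for every $m_H$ when $c\ge1.6\,m_L$.

Since $R\le2<R^*$ in this market, demand diversion with a constant penalty never lets a mediator change the outcome. The buffer's effect on the penalty does, even when $R=1$.

When $m_H=0$, timing payoffs equal profits and the second condition reduces to $c\ge m_L$. Private recommendations can then raise both firms' profits. When $m_H>0$, profit also contains a term in the rival's date, and I make no claim about its ranking.

### 6.2 Competitive Maintenance

Suppose that two plants have constant operating flows $g_1>g_0$ and a constant breakdown exposure, that there is no discounting, and that the mass condition holds. By Theorem 2, a contractor's private advice can change the joint distribution of shutdown dates exactly when a rival's outage multiplies the operating flow by more than $R^*$.

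## 7. Conclusions

In a regular RWoA with proportional waiting flows, mediation either reproduces independent Nash play or raises both timing payoffs. Apart from a borderline case, Theorem 1 decides whether the second outcome is available by examining the deviations of a player told to wait until the end. With a constant penalty, the dividing line is the flow ratio $R^*\approx3.40$. A penalty that rises steeply as the buffer is depleted gives the mediator a role at much lower ratios.

I have not determined the best correlated equilibrium, the borderline case for general penalties, or the answer when $g_1/g_0$ varies over time.

## Appendix A. Details for the Constant-Penalty Threshold

Normalize $\Lambda=1$ and use the coordinate $x=1+\delta F(t)=Re^{-\delta(T-t)}\in[1,R]$, so that $dF=dx/\delta$. Dropping a positive factor,

$$
\Phi_h(\tau)=\int_1^\tau\!\int_\tau^R\min\{-h(x),Rh(y)\}\,dy\,dx.
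$$

A date with coordinate $\xi$ has $L_\xi(x)=[1+\log(x/\xi)]\,\mathbf 1\{x<\xi\}$. Put $\bar h(x)=\frac12+\log(x/R)$. Its zero is $x_2=Re^{-1/2}$, and $\int_1^R\bar h=\log R-\delta/2$.

### A.1 Recognizing and Checking Profiles

**Lemma 7 (Recognition).** *Let $h$ be continuous with $\int_1^Rh=0$. Suppose that $h=-R/2$ on $[1,\xi]$ for some $\xi\in[1,R)$, and that $\bar h-h$ is nonincreasing on $[\xi,R]$ and zero at $R$. Then $h$ is a balanced profile.*

*Proof.* Lemma 1 gives an atomless measure $q$ on $(\xi,R)$ with $\int L_u\,q(du)=\bar h-h$ on $[\xi,R]$. Let $P$ be its mass. Define $v$ as before and $h_q$ by the first formula in (3). Then $h_q=-Rv$ on $[1,\xi]$, and on all of $[1,R]$,

$$
h_q(x)-h(x)=(P-1)\Bigl[1+\log\frac{\max\{x,\xi\}}R\Bigr]-\Bigl(v-\frac12\Bigr).
$$

Evaluating at $\xi$ and integrating over $[1,R]$ give, respectively,

$$
-\delta\bigl(v-\tfrac12\bigr)=(P-1)\bigl[1+\log(\xi/R)\bigr],\qquad
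\delta\bigl(v-\tfrac12\bigr)=(P-1)\bigl[\xi-1-\log(\xi/R)\bigr].
$$

Their sum is $(P-1)\xi=0$. So $P=1$, $v=\frac12$, and $h=h_q$. ∎

Now let $h\ge-R/2$ be nondecreasing, right-continuous, and equal to $\bar h$ on $[x_1,R]$, where $x_1<x_2$. Write $h(x)=R(z(x)-\frac12)$. For $\tau\le x_2$, the inequality $-h(\tau)<Rh(y)$ holds exactly when $y>Re^{-z(\tau)}$. Evaluating (5) gives the right derivative

$$
\Phi_h'(\tau)=R\int_1^Rh+R^2\Bigl[\tau\bigl(1-z(\tau)\bigr)-e^{-z(\tau)}-\int_1^\tau z\Bigr],\qquad\tau\le x_2. \tag{9}
$$

**Lemma 8 (Continuation of positivity).** *If in addition $\int_1^Rh=0$, $\Phi_h(x_1)\ge0$, and $\Phi_h'(x_1)\ge0$, then $\Phi_h>0$ on $(x_1,R)$.*

*Proof.* By (5), $\Phi_h'(x_2)=\Phi_h'(R-)=0$. On $(x_1,x_2)$ we have $z'=1/(R\tau)$, so

$$
\Phi_h''/R^2=1-2z-(1-e^{-z}/\tau)/R.
$$

This is strictly decreasing. Thus $\Phi_h'$ is strictly concave, and hence positive, on $(x_1,x_2)$.

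On $(x_2,R)$, let $\ell(\tau)$ be the length of $\{x:-h(x)>R\bar h(\tau)\}$, which is nonincreasing. Differentiating (5) gives

$$
\Phi_h''=2\bar h(\tau)-[R-\tau+R\ell(\tau)]/\tau
$$

almost everywhere. This is strictly increasing. Thus $\Phi_h'$ is strictly convex, and hence negative, on $(x_2,R)$. Since $\Phi_h(R)=0$, the claim follows. ∎

### A.2 Below the Threshold

*Proof of (a).* Take the point mass at the date $T-\frac12$, whose coordinate is $x_1=Re^{-\delta/2}\in(1,x_2)$. Its profile is balanced and equals $\bar h$ from $x_1$ on. It has $z=0$ before $x_1$ and $z(x_1)=1/R$. By (9), $\Phi_h'=R^2(\tau-1)$ before $x_1$, and

$$
\Phi_h'(x_1)=R^2\bigl(\delta e^{-\delta/2}-e^{-1/R}\bigr).
$$

This has the sign of $\log\delta-\delta/2+1/(1+\delta)$. That function is concave on $[1,2.2]$, zero at $1$, and positive at $2.2$, because $\log2.2>0.788>0.7875$. Lemma 8 applies. ∎

From now on $3.2\le R\le4$. For $0\le\eta\le0.1$, consider the gap

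$$
\bar h(X(z)+\eta)-R\bigl(z-\tfrac12\bigr),\qquad0\le z\le3/8.
$$

It is strictly decreasing in $z$, since (7) gives $X'\le4(1.19-e^{-3/8})<R$. At $z=0$ it exceeds $0.93$. At $z=3/8$ it is at most $0.9+\log(1.29/3.2)<0$. Let $z_1$ be its zero, and put $x_1=X(z_1)+\eta<1.29<x_2$. Define

$$
h_\eta(x)=\begin{cases}-R/2,&1\le x\le1+\eta,\\ R\bigl(\zeta(x-\eta)-\frac12\bigr),&1+\eta\le x\le x_1,\\ \bar h(x),&x_1\le x\le R.\end{cases}
$$

By Lemma 7, $h_\eta$ is a balanced profile whenever its integral is zero. By (8), $\int_1^Rh_0=\Delta(R)$.

Equation (7) implies $X(z)(1-z)-e^{-z}=\int_1^{X(z)}\zeta$, since both sides vanish at zero and have the same derivative. Hence (9) becomes

$$
\Phi_{h_\eta}'(\tau)=R\int_1^Rh_\eta+R^2\eta\,[1-\zeta(\tau-\eta)],\qquad1+\eta\le\tau\le x_1. \tag{10}
$$

*Proof of (b).* The integral of $h_\eta$ is continuous in $\eta$ and positive at $\eta=0$. At $\eta=0.1$ it is at most $\log3.2-1.1-0.093<0$. So it vanishes at some $\eta>0$. For this $\eta$, (9) and (10) give $\Phi_{h_\eta}'>0$ on $(1,x_1]$. Lemma 8 applies. ∎

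### A.3 Above the Threshold

Take $\eta=0$. For $x\in[1,x_1]$, put $b(x)=Re^{-\zeta(x)}>x_1$ and $\beta(x)=R-b(x)$. The function $\beta$ is continuous and increasing, with $\beta(1)=0$. For $\tau\le x_1$ and bounded $g$, define the linear expression

$$
\Psi_g(\tau)=\int_1^\tau\Bigl[R\int_\tau^{b(x)}g(y)\,dy-\beta(x)g(x)\Bigr]dx.
$$

It selects one term of the minimum at each point, so $\Phi_g\le\Psi_g$. Equality holds for $g=h_0$, and (10) gives $\Psi_{h_0}(\tau)=R(\tau-1)\Delta(R)$.

*Proof of (c).* Suppose a balanced profile $h$ has $\Phi_h\ge0$, and put $\omega=h_0-h$.

I first show that $\int_{x_1}^b\omega\ge0$ for each $b=b(x)$. By (3) and (4), $\omega\ge\int L_\xi\,q(d\xi)$ on $[x_1,R]$. Moreover,

$$
\int_{x_1}^bL_\xi(y)\,dy=x_1\log^+(\xi/x_1)-b\log^+(\xi/b).
$$

This is nonnegative for $\xi\le b$ and decreasing in $\xi$ afterward, so it suffices to check $\xi=R$. The concave function $y\log(R/y)$ equals $\log R>1.16$ at $y=1$. At $y=b$ it equals $R\zeta e^{-\zeta}<1.04$. Its value at $x_1\in[1,b]$ is therefore at least its value at $b$, as needed.

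Set $I(\tau)=\int_\tau^{x_1}\omega$. From $0\le\Psi_h=\Psi_{h_0}-\Psi_\omega$, we obtain

$$
0\le R(\tau-1)[\Delta(R)-I(\tau)]+\int_1^\tau\beta\omega. \tag{11}
$$

Integration by parts gives $\int_1^\tau\beta\omega=\int_1^\tau[I(x)-I(\tau)]\,d\beta(x)$.

The maximum of $I$ on $[1,x_1]$ is at least $I(x_1)=0$. If it is attained at some $\tau>1$, the right side of (11) is negative there. If it is attained at $1$, divide (11) by $\tau-1$ and let $\tau\downarrow1$. This gives $\Delta(R)\ge I(1)\ge0$. Both cases are contradictions. ∎

### A.4 At the Threshold

*Proof of (d).* Now $h_0$ is a balanced profile. By (10) and Lemma 8, $\Phi_{h_0}$ vanishes on $[1,x_1]$ and is positive on $(x_1,R)$. Lemma 4 confines $d\chi$ to $(1,x_1]$, where it is finite because $\chi\ge0$.

Take $\omega\in C_c^1(1,x_1)$ with $\int\omega=0$. On the support of $\omega$, the derivative of $\bar h-h_0$ is continuous and negative. By Lemma 7, $h_0+\varepsilon\omega$ is a balanced profile for small $\varepsilon$ of either sign. By Lemma 4, $\int\Phi_{h_0+\varepsilon\omega}\,d\chi$ is maximal at $\varepsilon=0$. For $h_0$, the two terms of the minimum coincide only on the null curve $y=b(x)$. Differentiating under the integral therefore gives

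$$
0=\int\Psi_\omega\,d\chi=-\int_1^{x_1}\omega(x)J(x)\,dx,\qquad
J(x)=\int_{(x,x_1]}[R(\tau-1)+\beta(x)]\,d\chi(\tau).
$$

Hence $J$ is constant on $(1,x_1)$. With $W(x)=\int_{(x,x_1]}d\chi$, this says $[R(x-1)+\beta]\,dW+W\,d\beta=0$. Thus, for $1<x<y<x_1$,

$$
W(x)=W(y)\exp\int_x^y\frac{d\beta(u)}{R(u-1)+\beta(u)}.
$$

Since $X'(0)=0$, we have $u-1=O(\beta(u)^2)$ near $1$, so the integral diverges as $x\downarrow1$. But $W$ is bounded. Therefore $W=0$ and $\chi$ is constant. ∎
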